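# Tight linear rates for line-search based SGD with gradient-norm importance sampling under interpolation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient; Importance sampling; Line-search; Interpolation; Lower bounds

## Abstract

A recent stochastic gradient scheme combines an Armijo line-search with importance sampling based on gradient norms. We determine its worst-case linear rate on strongly convex averages of $n$ smooth convex functions with a common minimizer. The Armijo constant is assumed to exceed $1/2$, and the initial step-size to be at least $1/\bar L$, where $\bar L$ is the mean smoothness constant. Let $\kappa$ be the ratio of $\bar L$ to the strong convexity modulus.

With one index per iteration, drawn from the variance-optimal distribution, the complexity is $\Theta(\kappa^{4/3}\log(1/\varepsilon))$, independently of $n\ge3$. The lower bound already holds for three quadratics on which either technique alone needs $O(\kappa\log(1/\varepsilon))$ iterations. For large initial step-sizes, no rule that orders the probabilities as the current gradient norms has a smaller worst-case exponent. With mini-batches of fixed size $m$ from the variance-optimal distribution, the exponent rises to exactly $2-2/(m+2)$. Finally, if single indices are drawn using stored norms, mixed with a uniform distribution of weight $1-\alpha$, the complexity is $\Theta\big(\frac{n\kappa}{1-\alpha}\log(1/\varepsilon)\big)$, which is no better than for uniform sampling.

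## 1. Introduction

We study the finite-sum problem

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where each $f_i$ is convex and $L_i$-smooth and $F$ is $\sigma$-strongly convex. With $\bar L=\frac1n\sum_iL_i$ and $L_{\max}=\max_iL_i$, it has the two condition numbers

$$\kappa=\bar L/\sigma,\qquad \kappa_{\max}=L_{\max}/\sigma\le n\kappa .$$

Stochastic Gradient Descent (SGD) requires a sampling distribution and a step-size. The variance of the stochastic gradient is minimized by sampling proportionally to $\|\nabla f_i(w)\|$ [2]. Since this costs a pass over the data, adaptive methods use the norm observed when each index was last drawn [3,4]. The step-size can be selected by applying the Armijo test [5] to the sampled loss [6].

Camellini, Crisci, De Magistris and Franchini [1] combine the two techniques, motivated by the idea that the test is especially informative on components chosen by importance sampling. For single indices and a small initial step-size, they prove linear convergence up to an additive constant. Their contraction factor is $1-\sigma\eta_{\min}$, where $\sigma\eta_{\min}=O((1-\bar\alpha)/\kappa_{\max})$ and $1-\bar\alpha$ is the least weight given to uniform sampling. Thus the factor shows no benefit from importance sampling. They also propose a free mini-batch variant, whose analysis they leave open.

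We ask how far this contraction factor can be improved. We work under *interpolation*, meaning that all components share a minimizer, and we allow arbitrarily large initial step-sizes. Without interpolation, a stochastic line-search can be biased away from the solution [12]. With it, there is no additive constant and the factor alone describes the convergence.

In this setting, uniform sampling with a line-search has complexity $O(\kappa_{\max}\log(1/\varepsilon))$. This goes back to [6], where the mean strong convexity modulus of the components appears in place of $\sigma$. A recent treatment with tail bounds is [7], and Polyak step-sizes are treated in [8]. When the $L_i$ are known, sampling according to them replaces $\kappa_{\max}$ by $\kappa$ [9]. For exact projection methods on linear systems, sampling by the current sketched losses improves the guarantees of fixed distributions [10]. On the negative side, some standard fixed distributions for coordinate descent can be much worse than the uniform one [11]. We know of no earlier rate independent of $n$ and $L_{\max}$ for gradient-norm sampling with a line-search, nor of lower bounds specific to this combination.

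**First contribution.** We analyze the ideal scheme that [1] approximates, in which the current norms are known. For single indices its complexity is of order $\kappa^{4/3}$, however unequal the $L_i$ are. This improves on $\kappa_{\max}$ when $L_{\max}/\bar L\gg\kappa^{1/3}$. The exponent is sharp, so the line-search costs a factor $\kappa^{1/3}$ compared with a tuned constant step-size. For initial step-sizes of at least $1/\sigma$, the exponent is optimal among all rules that order the probabilities as the gradient norms.

**Second contribution.** For free mini-batches of fixed size $m$ drawn from the variance-optimal distribution, we show that the sharp exponent is

$$\nu_m=\frac{2m+2}{m+2}=\frac43,\ \frac32,\ \frac85,\ \dots\qquad(m=1,2,3,\dots).$$

Larger batches therefore need more *iterations* in the worst case.

**Third contribution.** For the single-index algorithm of [1], which uses stored norms, we prove that the order $(1-\alpha)/\kappa_{\max}$ is sharp for every constant weight $\alpha<1$, even when $\kappa_{\max}$ is of order $n\kappa$. In the worst case, storing the norms loses all of the gain above.

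**Table 1.** Worst-case number of iterations, divided by $\log(1/\varepsilon)$, to reduce the expected distance to the solution by a factor $\varepsilon\le1/2$. Assumptions 1–4 below are in force, $\kappa$ is large, and constants depend on $m$ and on the backtracking parameters $\beta,\gamma$.

| Sampling | Step-size | Iterations | Source |
|---|---|---|---|
| Uniform | Line-search | $O(\kappa_{\max})$ | [6,7] |
| Variance-optimal | $1/\bar L$ | $O(\kappa)$ | Standard; see Section 3 |
| Variance-optimal | Line-search | $\Theta(\kappa^{4/3})$ | Theorems 1, 2 |
| Variance-optimal, batch size $m$ | Line-search | $\Theta(\kappa^{\nu_m})$ | Theorems 1, 2 |
| Stored norms with weight $\alpha<1$ | Line-search | $\Theta(n\kappa/(1-\alpha))$ | Theorems 1, 3 |

Section 2 recalls the algorithms. Section 3 proves the upper bounds and Section 4 the matching lower bounds. Section 5 lists the questions that remain.

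## 2. Line-search algorithms with importance sampling

### 2.1. Sampling rules

Let $\alpha_k\in[\underline\alpha,\bar\alpha]\subseteq[0,1]$ be a deterministic sequence, and let

$$p_i^k=\alpha_k\frac{\pi_i^k}{\sum_j\pi_j^k}+\frac{1-\alpha_k}{n},\tag{2}$$

with $p^k$ uniform if $\pi^k=0$. We distinguish three kinds of rule.

- The *table rule* [1,3] uses (2) with a positive initial table $\pi^0$. When $i$ is drawn at iteration $k$, its entry is overwritten by $\|\nabla f_i(w_k)\|$.
- The *exact rule* uses (2) with $\pi_i^k=\|\nabla f_i(w_k)\|$ for all $i$. For $\alpha_k=1$ it gives the variance-optimal distribution $p^\star$.
- A *monotone rule* is any choice of $p^k$, possibly depending on the whole past, such that $\|\nabla f_i(w_k)\|<\|\nabla f_j(w_k)\|$ implies $p_i^k\le p_j^k$. Examples are uniform sampling, greedy selection, sampling by a positive power of the norms, and their mixtures.

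### 2.2. Mini-batch and step-size selection

Algorithm 1 below, with the table rule, is Algorithm 2 of [1] for $m=1$. For general $m$ it is the line-search version of Algorithm 4 of [1]. Repeated indices are counted with multiplicity.

**Algorithm 1.** Given $w_0,m,\eta_{\max},\beta,\gamma$, for $k=0,1,\dots$:

1. Draw a batch $\mathcal N_k$ of $m$ independent indices from $p^k$.
2. Set $F_{\mathcal N_k}=\frac1m\sum_{i\in\mathcal N_k}f_i$ and $g_k=\big(n\sum_{i\in\mathcal N_k}p_i^k\big)^{-1}\sum_{i\in\mathcal N_k}\nabla f_i(w_k)$.
3. Let $\eta_k$ be the first $\eta\in\{\eta_{\max},\beta\eta_{\max},\dots\}$ such that
$$F_{\mathcal N_k}(w_k-\eta g_k)\le F_{\mathcal N_k}(w_k)-\gamma\eta\nabla F_{\mathcal N_k}(w_k)^\top g_k .$$
4. Set $w_{k+1}=w_k-\eta_kg_k$.

Although $g_k$ is described as unbiased in [1], it can be biased for $m\ge2$. For $n=m=2$, $p=(3/4,1/4)$ and scalar gradients $1,0$, its mean is $9/16$ instead of $1/2$. Our theorems do not use unbiasedness.

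Steps 3–4 amount to ordinary backtracking along $-\nabla\varphi$ for $\varphi=F_{\mathcal N_k}$. Indeed, $w_{k+1}=w_k-t\nabla\varphi(w_k)$, where $t$ is the first of $t^0,\beta t^0,\dots$ that satisfies, at $w=w_k$,

$$\varphi(w-t\nabla\varphi(w))\le\varphi(w)-\gamma t\|\nabla\varphi(w)\|^2,\qquad t^0=\frac{m\eta_{\max}}{n\sum_{i\in\mathcal N_k}p_i^k}.\tag{3}$$

The importance weight affects only the first trial. Dividing $\varphi$ by a positive constant and multiplying $t^0$ by the same constant leaves $w_{k+1}$ unchanged.

## 3. Convergence results

We use the following assumptions.

**Assumption 1.** Each $f_i$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$.

**Assumption 2.** $F$ is $\sigma$-strongly convex, with minimizer $w^*$.

**Assumption 3.** $\nabla f_i(w^*)=0$ for all $i$.

**Assumption 4.** $\beta\in(0,1)$, $\gamma\in(1/2,1)$ and $\eta_{\max}\ge1/\bar L$.

The values $\beta=0.5$ and $\gamma=0.95$ used in [1] are admissible. Assumption 3 replaces the hypothesis of [1] that the mean gradient norm stays bounded away from zero. Throughout, we write

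$$\theta=2(1-\gamma)\in(0,1),\qquad c_0=\beta\theta(2-1/\gamma).$$

The letters $c,C$ denote positive constants that depend only on $\beta,\gamma,m$ and may change from line to line.

The first lemma collects standard facts; compare [6, Lemma 1] and [7, Proposition 2.1].

**Lemma 1.** *Let $\varphi$ be convex and $\Lambda$-smooth, let $g=\nabla\varphi(w)$, and let $t$ be obtained by backtracking from any $t^0>0$ with the test in (3).*

*(i) $t\ge\min\{t^0,\beta\theta/\Lambda\}$.*

*(ii) If $\varphi(w)=\frac12w^\top Aw$ and $g\ne0$, then $t\le\theta\|g\|^2/(g^\top Ag)$.*

*(iii) If $w^*$ minimizes $\varphi$, then $\|w-tg-w^*\|^2\le\|w-w^*\|^2-(2-1/\gamma)\,t\,g^\top(w-w^*)$.*

**Proof.** By the Descent Lemma every $t\le\theta/\Lambda$ passes the test, which gives (i). Expanding the quadratic gives (ii). For (iii), expand the square and use $\gamma t\|g\|^2\le\varphi(w)-\varphi(w^*)\le g^\top(w-w^*)$. □

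Fix an iteration with $R=\|w_k-w^*\|>0$, and define

$$\lambda_i=\frac{L_i}{n\bar L},\qquad u_i=\frac{p_i^k}{\lambda_i},\qquad \rho_i=\frac{\|\nabla f_i(w_k)\|}{L_iR},\qquad \delta_i=\frac{\nabla f_i(w_k)^\top(w_k-w^*)}{L_iR^2},\qquad \chi_i=\frac{\delta_i}{1+u_i}.$$

Put $\bar\rho=\sum_i\lambda_i\rho_i$ and $\bar\delta=\sum_i\lambda_i\delta_i$. A convex $L_i$-smooth function satisfies

$$\|\nabla f_i(w)-\nabla f_i(v)\|^2\le L_i(\nabla f_i(w)-\nabla f_i(v))^\top(w-v)$$

[13, Theorem 2.1.5]. Together with the Cauchy–Schwarz inequality and strong convexity, this gives

$$\rho_i^2\le\delta_i\le\rho_i,\qquad\bar\delta\ge1/\kappa.\tag{4}$$

Also, $\sum_i\lambda_i=\sum_i\lambda_iu_i=1$.

**Lemma 2.** *Under Assumptions 1–4, for every sampling rule,*

$$\|w_{k+1}-w^*\|^2\le\Big(1-c_0\min_{i\in\mathcal N_k}\chi_i\Big)\|w_k-w^*\|^2 .$$

**Proof.** All sums below run over $\mathcal N_k$. Lemma 1(i) and (3) give

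$$t\ge\frac m{n\bar L}\min\Big\{\frac1{\sum p_i^k},\frac{\beta\theta}{\sum\lambda_i}\Big\}\ge\frac{m\beta\theta}{n\bar L\sum\lambda_i(1+u_i)} .$$

Moreover, $\nabla F_{\mathcal N_k}(w_k)^\top(w_k-w^*)=\frac{n\bar LR^2}m\sum\lambda_i(1+u_i)\chi_i$. The claim follows from Lemma 1(iii). □

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) For the exact rule and any $m\ge1$,*

$$\mathbb E\|w_k-w^*\|^2\le\Big(1-\frac{c_0}8\Big(\frac{\underline\alpha}2\Big)^m\kappa^{-\nu_m}\Big)^k\|w_0-w^*\|^2 .$$

*(b) For the table rule or the exact rule, and $m=1$,*

$$\mathbb E\|w_k-w^*\|^2\le\Big(1-\frac{c_0(1-\bar\alpha)}{2\kappa_{\max}}\Big)^k\|w_0-w^*\|^2 .$$

**Proof.** By Lemma 2, it suffices to bound from below the conditional expectation $Q$ of $\min_{i\in\mathcal N_k}\chi_i$ given the past.

(a) The exact rule satisfies $p_i^k\ge\underline\alpha\lambda_i\rho_i/\bar\rho$. Consider the sets

$$I_1=\{i:\chi_i\ge\bar\rho^2/8\},\qquad I_2=\{i:\chi_i\ge\bar\delta/4\}.$$

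Outside $I_1$, (4) gives $\rho_i\le\bar\rho\sqrt{(1+u_i)/8}$. By Jensen's inequality, $\sum_{i\notin I_1}\lambda_i\rho_i\le\bar\rho/2$. Hence $p^k(I_1)\ge\underline\alpha/2$.

Outside $I_2$ we have $\delta_i\le\bar\delta(1+u_i)/4$, so $\sum_{i\notin I_2}\lambda_i\delta_i\le\bar\delta/2$. Since $\rho_i\ge\delta_i$, it follows that $p^k(I_2)\ge\underline\alpha\bar\delta/(2\bar\rho)$.

The whole batch lies in $I_j$ with probability $p^k(I_j)^m$. Therefore

$$Q\ge\frac18\Big(\frac{\underline\alpha}2\Big)^m\max\Big\{\bar\rho^2,\ \frac{\bar\delta^{m+1}}{\bar\rho^m}\Big\}\ge\frac18\Big(\frac{\underline\alpha}2\Big)^m\bar\delta^{\nu_m},$$

where the maximum is bounded by the geometric mean with weights $\frac m{m+2}$ and $\frac2{m+2}$. Now use (4).

(b) We have $u_i\ge u:=(1-\bar\alpha)\bar L/L_{\max}$, and $u\le1$. Hence $Q=\sum_i\lambda_i\delta_i\frac{u_i}{1+u_i}\ge u\bar\delta/2$. □

Part (b) is the counterpart, under interpolation, of the contraction factor in [1]. Two comparisons for $m=1$ put part (a) in context.

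- *Constant step-size.* With $p^k=p^\star$, the estimator $g_k$ is unbiased and has second moment $\bar L^2R^2\bar\rho^2$. With $\eta_k=1/\bar L$ and no line-search, the mean squared distance therefore contracts by $1-2\bar\delta+\bar\rho^2\le1-1/\kappa$.
- *Sampling by losses.* Suppose $p_i^k\propto f_i(w_k)-f_i(w^*)$, in analogy with [10]. Convexity gives $\delta_i\ge u_i(F(w_k)-F(w^*))/(\bar LR^2)\ge u_i/(2\kappa)$. By Jensen's inequality, $Q\ge\frac1{2\kappa}\sum_i\lambda_i\frac{u_i^2}{1+u_i}\ge\frac1{4\kappa}$.

So removing the line-search, or replacing the norms by losses, gives the exponent $1$. We next show that the exponents in Theorem 1 nevertheless cannot be lowered.

## 4. Lower bounds

Both examples build on the classical slow convergence of projections onto sets that meet at a small angle [14]. In this section a prime denotes the value after one iteration.

### 4.1. Exact gradient norms

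**Theorem 2.** *Fix $\beta\in(0,1)$, $\gamma\in(1/2,1)$ and $m\ge1$, and let $\kappa$ be sufficiently large. In each case below there is a problem with convex quadratic components satisfying Assumptions 1–3 with $\bar L/\sigma=\kappa$, and a point $w_0\neq w^*$, such that*

$$\mathbb E\|w_k-w^*\|\ge\exp\big(-C(k+1)\kappa^{-\nu_m}\big)\|w_0-w^*\|\qquad\text{for all }k\ge0.\tag{5}$$

*(a) $m=1$, the exact rule, and any $\eta_{\max}\ge1/\bar L$. Here $n$ is any prescribed integer with $n\ge\max\{3,(1-\underline\alpha)\kappa^{1/3}\}$.*

*(b) $m=1$, any monotone rule, and any $\eta_{\max}\ge1/\sigma$. Here $n=\Theta(\kappa^{1/3})$, and the problem does not depend on the rule.*

*(c) $m\ge2$, the exact rule with $1-\underline\alpha\le\kappa^{-1/(m+2)}$, and any $\eta_{\max}\ge1/\bar L$. Here $n$ is polynomial in $\kappa$.*

The example has two kinds of components. Squared distances to nearly parallel lines have the larger gradients and attract the samples, but they yield little progress. A diagonal quadratic supplies the strong convexity. The lines keep restoring a small error in its stiff coordinate, which prevents the line-search from taking a long step on it.

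**Construction.** Let $\theta_1=(1+\theta)/2$ and $t_*=\min\{1/(16m),\beta\theta/2\}$. Choose $B\ge1$ with $\theta(1+2/B^2)\le\theta_1$, and set

$$M=\frac{2B}{t_*(1-\theta_1)^2},\qquad\sigma=\frac2\kappa,\qquad\phi=\sigma^{\frac{m+1}{m+2}},\qquad\zeta=M\sigma .$$

For large $\kappa$ we have $\sigma\le\zeta\le\phi\le1/2$. Write $n=N+K$, where:

- in case (a), $N=n-1$ and $K=1$;
- in case (b), $N=\lfloor\phi/(9\zeta)\rfloor$ and $K=1$;
- in case (c), $N=\lceil64m^2/\phi^2\rceil$ and $K=\lceil mN/\sigma\rceil$.

In all cases $N\ge2$. Write $w=(x,y,z)\in\mathbb R\times\mathbb R^N\times\mathbb R$. Let $P_j$ be the orthogonal projector onto the line spanned by $v_j=(1,\phi e_j,\zeta)$, where $e_j$ is the $j$th coordinate vector. With $H=\operatorname{diag}(\sigma,\sigma I_N,1)$, define

$$f_j(w)=\frac n{2N}\|w-P_jw\|^2\quad(j\le N),\qquad f_i(w)=\frac n{2K}w^\top Hw\quad(i>N).$$

Assumptions 1–3 hold with $w^*=0$, $\bar L=2$ and modulus $\sigma$.

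We start at $w_0=v_1$ and work in the convex cone

$$\mathcal K=\{w:\ x>0,\ y\ge0,\ \|y\|_1\le\phi x,\ 0\le z\le\zeta x\},$$

which contains every $v_j$. For $w\in\mathcal K$,

$$P_jw=\tilde x_jv_j,\qquad\tilde x_j=\frac{x+\phi y_j+\zeta z}{1+\phi^2+\zeta^2}\in[(1-2\phi^2)x,\,x]\subseteq[x/2,\,x].\tag{6}$$

Call a batch *diagonal* if all its indices exceed $N$. Call it *exceptional* if $m\ge2$ and it contains an index $j\le N$ with $y_j>\phi x/(8m)$.

**Lemma 3.** *Suppose that $w_k\in\mathcal K$, and condition on the past.*

*(i) The batch is diagonal with probability at most $s:=(18M)^m\sigma^{m/(m+2)}$.*

*(ii) The batch is exceptional with probability at most $\phi^2$.*

*(iii) Every non-diagonal batch satisfies $\eta_{\max}/\big(N\sum_{i\in\mathcal N_k}p_i^k\big)\ge1/(16m)$.*

**Proof.** Write $w=w_k$ and $D_j=\|w-P_jw\|$. For $j\ne l$, (6) and the definition of $\mathcal K$ give

$$D_j\le\|w-xv_j\|\le2\phi x,\qquad D_j+D_l\ge\|P_jw-P_lw\|\ge\phi x/2,\qquad\|Hw\|\le2\zeta x.\tag{7}$$

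In particular, the mean of the $D_j$ is at least $\phi x/4$. Hence $p_j^\star\le8/N$ for $j\le N$, and

$$\sum_{i>N}p_i^\star\le8\zeta/\phi=8M\sigma^{1/(m+2)}.$$

In cases (a) and (c), the uniform part of (2) adds at most $(1-\underline\alpha)K/n\le\sigma^{1/(m+2)}$ to this sum, which proves (i). We also have $p_j^k\le8/N$ for $j\le N$. In case (c) the same bound holds for $i>N$, because these $K\ge N$ indices are equally likely. Since $\eta_{\max}\ge1/2$, this proves (iii). Claim (ii) concerns only case (c). At most $8m$ coordinates of $y$ exceed $\phi x/(8m)$, so its probability is at most $m\cdot8m\cdot8/N\le\phi^2$.

In case (b), (7) shows that at least $N-1$ indices $j$ have $D_j\ge\phi x/4$. For these,

$$\|\nabla f_j(w)\|=nD_j/N\ge\tfrac94n\zeta x>\|\nabla f_n(w)\|.$$

Monotonicity gives $p_n^k\le1/N\le18\zeta/\phi$, which is (i). Finally, $\eta_{\max}\ge1/\sigma\ge N$ gives (iii). □

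**Lemma 4.** *Let $w\in\mathcal K$ and let $\kappa$ be sufficiently large.*

*(i) If the batch is neither diagonal nor exceptional, then $w'\in\mathcal K$, $x'\ge(1-3\phi^2)x$ and $z'/x'\ge t_*\zeta/2$.*

*(ii) If the batch is diagonal and $z/x\ge B\sigma$, then $w'\in\mathcal K$, $x'\ge(1-\sigma)x$ and $z'/x'\ge(1-\theta_1)z/x$.*

**Proof.** (i) Suppose the batch has $l\ge1$ indices $j\le N$, and let $\bar P$ be the mean of their projectors. Then

$$F_{\mathcal N_k}(w)=\frac{nl}{mN}\cdot\frac12w^\top Aw,\qquad A=I-\bar P+\tau H,\qquad\tau=\frac{(m-l)N}{lK}\le\sigma .$$

Thus $w'=w-tg$ with $g=Aw$, where $t$ results from backtracking on $\frac12w^\top Aw$. The first trial is at least $1/(16m)$ by Lemma 3(iii), and $\|A\|\le2$. Hence $t\ge t_*$. By (6), the $x$-coordinate of $g$ satisfies

$$0\le g_x\le3\phi^2x.\tag{8}$$

We next show that $t\le\theta_1$. For $m=1$, $A$ is a projector, so $t\le\theta$ by Lemma 1(ii), unless $g=0$. If $g=0$, then $w'=w$ is a multiple of some $v_j$ and the conclusion is immediate.

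For $m\ge2$, take an index $j\le N$ in the batch. As the batch is not exceptional, the $y_j$-coordinate of $g$ is at most

$$2\cdot\frac{\phi x}{8m}-\frac{\phi x}{2m}=-\frac{\phi x}{4m}.$$

With (8), this gives $g_x\le12m\phi\|g\|$. For every $i\le N$ we then have

$$\|P_ig\|\le|v_i^\top g|\le g_x+2\phi\|g\|\le14m\phi\|g\| .$$

Hence $g^\top Ag\ge(1-196m^2\phi^2)\|g\|^2$, and Lemma 1(ii) gives $t\le\theta_1$ for large $\kappa$.

Now write

$$w'=\big((1-t)I-t\tau H\big)w+t\bar Pw .$$

Since $\theta_1(1+\sigma)<1$, the first matrix multiplies $(x,y)$ by a positive number and $z$ by a positive number that is no larger. Both terms therefore lie in $\mathcal K$. By (8), $(1-3\phi^2)x\le x'\le x$. By (6), $z'\ge t_*\zeta x/2$.

(ii) Here $w'=w-tHw$. Lemma 1(ii) gives $t\le\theta(2\sigma^2x^2+z^2)/z^2\le\theta_1$. The claims follow from $w'=((1-t\sigma)x,(1-t\sigma)y,(1-t)z)$. □

**Proof of Theorem 2.** Declare a *failure* when a batch is exceptional or is the fourth consecutive diagonal batch. The choice of $M$ gives $(1-\theta_1)^2t_*\zeta/2=B\sigma$. Hence Lemma 4 applies at every iteration before the first failure.

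Let $j_k$ be the number of consecutive diagonal batches immediately preceding iteration $k$. Set $Z_k=x_k(1-s^{4-j_k})$ if no failure occurred before iteration $k$, and $Z_k=0$ otherwise. In the first situation, Lemma 4 gives

$$Z_{k+1}\ge x_k\big(1-s^{4-j_{k+1}}-3\phi^2-\sigma\mathbf 1_{\rm diagonal}-\mathbf 1_{\rm exceptional}\big).$$

This remains valid if iteration $k$ is a failure, because the right-hand side is then nonpositive.

By Lemma 3(i), the conditional mean of $s^{4-j_{k+1}}$ is at most $s^{4-j_k}+s^4$. Writing $\mathcal F_k$ for the past, we obtain

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\ge Z_k-x_k(s^4+s\sigma+4\phi^2).$$

We have $s\sigma=(18M)^m\phi^2$, and $s^4\le C\phi^2$ because $4m\ge2m+2$. For large $\kappa$ we also have $s\le1/2$, so $x_k\le2Z_k$. Thus

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\ge(1-C\phi^2)Z_k,$$

which holds trivially after a failure as well. It follows that

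$$\mathbb E\|w_k\|\ge\mathbb EZ_k\ge(1-s^4)(1-C\phi^2)^k .$$

Since $\|w_0\|\le1+\phi^2$ and $\phi^2=(2/\kappa)^{\nu_m}$, this proves (5). □

We point out three consequences.

- *Three quadratics suffice.* For $\alpha_k=1$, case (a) allows $n=3$ and $d=4$, and then $\kappa_{\max}=3\kappa/2$. By Section 3, both the line-search with uniform sampling and $p^\star$ with a constant step-size need $O(\kappa\log(1/\varepsilon))$ iterations. Their combination needs $\Omega(\kappa^{4/3}\log(1/\varepsilon))$.
- *Mini-batches can slow the method.* On the problem of case (c), Theorem 1 still guarantees the exponent $4/3$ with single indices, while batches of size $m$ have the exponent $\nu_m>4/3$.
- *Slow convergence is typical.* The distance to $w^*$ never increases, by Lemma 2. Markov's inequality and (5) then show that it is halved within $k$ iterations with probability at most $2C(k+1)\kappa^{-\nu_m}$.

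### 4.2. Stored gradient norms

**Theorem 3.** *Fix $\beta\in(0,1)$ and $\gamma\in(1/2,1)$. For every sufficiently large $\kappa$ and every $n\ge3$, there is a problem in $\mathbb R^3$ with piecewise quadratic components satisfying Assumptions 1–3, with $\bar L/\sigma=\kappa$ and $\kappa_{\max}\ge n\kappa/4$, and a point $w_0\ne w^*$, with the following property. For $m=1$, the table rule with any positive initial table, and any $\eta_{\max}\ge1/\bar L$,*

$$\mathbb E\|w_k-w^*\|\ge\exp\Big(-\frac C\kappa\Big(1+\frac{(1-\underline\alpha)k}n\Big)\Big)\|w_0-w^*\|\qquad\text{for all }k\ge0.$$

In the example, progress requires alternating between two components, whose steps are relaxed projections onto half-spaces as in [15]. After a bounded expected number of alternations, one of them is drawn at a point where its gradient vanishes. The table then ignores it until uniform sampling finds it again.

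**Construction.** Fix $\xi\in(0,1/3]$ with $\theta(1+5\xi)^2<1$. Write $w=(x,y,z)\in\mathbb R^3$ and $[r]_\pm=\max\{\pm r,0\}$. For $\phi\in(0,1/2]$, let

$$a_1=(\phi,1,-2),\qquad a_2=(\phi,-1,-2),\qquad r_i=a_i^\top w,$$

and define

$$h_1=\tfrac12[r_1]_+^2,\qquad h_2=\tfrac12[r_2]_+^2,\qquad h_3=\tfrac12z^2+\tfrac\xi2\big([r_1]_-^2+[r_2]_-^2\big).$$

Set $f_i=nh_i$ for $i\le3$ and $f_i=0$ for $i>3$. We may take $L_i=6n$ for $i\le3$ and $L_i=1$ otherwise. Then $18\le\bar L<19$ and $L_{\max}/\bar L\ge n/4$.

The function $F-\frac\xi2(r_1^2+r_2^2+z^2)$ is convex. Since $\phi^2x^2\le2(\phi x-2z)^2+8z^2$, we have

$$r_1^2+r_2^2+z^2=2y^2+2(\phi x-2z)^2+z^2\ge\phi^2\|w\|^2/9 .$$

Thus Assumptions 1–3 hold with $w^*=0$ and $\sigma=\xi\phi^2/9$. We choose $\phi$ so that $\bar L/\sigma=\kappa$, which gives $\phi^2\le C/\kappa$.

The starting point $w_0=(1,0,\phi/4)$ lies in

$$\mathcal R=\{w:\ z>0,\ |y|\le\phi x,\ \max\{r_1,r_2\}>0\}.$$

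We will use the identities

$$r_1+2z=\phi x+y,\qquad r_2+2z=\phi x-y,\qquad r_1-r_2=2y .$$

Put $b=\min\{1/19,\beta\theta/6\}$ and $q=a_1^\top a_2/\|a_1\|^2\in[3/5,2/3]$.

**Lemma 5.** *Let $w\in\mathcal R$. Whichever index is drawn, $w'\in\mathcal R$. Moreover:*

*(i) Let $i\in\{1,2\}$ be drawn, and let $j=3-i$. If $r_i\le0$, then $w'=w$. Otherwise $w'=w-tr_ia_i$ with $t\ge b$, and $\mu=t\|a_i\|^2$ satisfies*

$$b\le\mu\le\theta,\qquad r_i'=(1-\mu)r_i,\qquad r_j'=r_j-q\mu r_i .$$

*(ii) We have $z\le\|\nabla h_3(w)\|\le3z$. If $3$ is drawn, then $z'\le(1-b)z$, neither $r_1$ nor $r_2$ decreases, and $\max\{r_1',r_2'\}\ge b\phi x$. If also $r_1>0$, then $y'\le y$.*

*(iii) The quantity $x-\phi y$ can decrease only when $2$ is drawn, and $x+\phi y$ only when $1$ is drawn.*

**Proof.** Indices above $3$ leave $w$ unchanged. For $i\le3$, the step is backtracking on the $6$-smooth function $h_i$, with first trial $\eta_{\max}/p_i^k\ge1/19$. Hence $t\ge b$.

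(i) For $r_i>0$, the Armijo test reads $[1-\mu]_+^2\le1-2\gamma\mu$. Since $\gamma>1/2$, it is equivalent to $\mu\le\theta$. The formulas for $r_i'$ and $r_j'$ follow by substitution. After the step, $z'>z$ and $r_i'>0$, and $r_j+2z$ has increased by $tr_i(1-\phi^2)$. Thus $w'\in\mathcal R$.

(ii) Let $g=\nabla h_3(w)=(0,0,z)-\xi[r_1]_-a_1-\xi[r_2]_-a_2$. In $\mathcal R$, at most one $r_i$ is negative, and $[r_i]_-\le2z$. Therefore

$$z\le g_z\le\|g\|\le(1+5\xi)z\le3z .$$

As $h_3-\frac12z^2$ is convex, $h_3(w-tg)\ge h_3(w)-t\|g\|^2+\frac12t^2g_z^2$. The Armijo test then gives

$$tg_z\le\theta\|g\|^2/g_z\le\theta(1+5\xi)^2z<z .$$

So $0<z'\le(1-b)z$. Since $a_1^\top a_2>0$, we also have $r_i'\ge r_i+2bz$ for $i=1,2$. Hence

$$\max_ir_i'\ge b\big(\max_ir_i+2z\big)\ge b\phi x .$$

If $r_i\ge0$, then $r_i'+2z'>0$. If $r_i<0$, then $r_i+2z$ increases by $t\xi[r_i]_-(1+\phi^2)$. Thus $w'\in\mathcal R$. If $r_1>0$, then $y'=y-t\xi[r_2]_-\le y$.

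(iii) The functional $x-\phi y$ vanishes on $a_1$ and on $(0,0,1)$, and it is positive on $a_2$. Only a draw of $2$ adds a negative multiple of $a_2$ to $w$. The other claim is symmetric. □

Given a sequence of drawn indices, delete all terms other than $1$ and $2$. A *switch* is a pair of consecutive unequal terms in what remains. A sequence with $S$ switches splits into $S+1$ parts, each of which omits $1$ or omits $2$. In $\mathcal R$, both $x\pm\phi y$ lie between $(1-\phi^2)x$ and $(1+\phi^2)x$. Lemma 5(iii) therefore gives

$$x_{\rm end}\ge\Big(\frac{1-\phi^2}{1+\phi^2}\Big)^{S+1}x_{\rm start}\ge e^{-3\phi^2(S+1)}x_{\rm start}.\tag{9}$$

It remains to count switches. We first consider the *reduced process*, which has no uniform sampling. Its state consists of $w\in\mathcal R$ and entries $\pi_1,\pi_2\ge0$, $\pi_3>0$. Given the past, it draws $i\in\{1,2,3\}$ with probability proportional to $\pi_i$, overwrites $\pi_i$, and takes a step with the properties in Lemma 5. The step lengths may depend on the past and on additional randomness. We divide all entries by $n\|a_1\|$, so that a draw of $i\le2$ stores $[r_i]_+$.

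A *run of $i$* is a possibly empty sequence of consecutive draws of $i$.

**Lemma 6.** *Fix a state of the reduced process, an index $i$ and $\vartheta>0$. Let $\Pi>0$ be the sum of the other two entries. Suppose that a stopping condition guarantees $\pi_i\ge\vartheta\Pi$ along a run of $i$ as long as it is not met. Then, with probability at least $\exp(-(1+3/b)/\vartheta)$, only $i$ is drawn until the condition is met.*

**Proof.** By Lemma 5, the values $\pi^{(1)},\pi^{(2)},\dots$ stored during a run satisfy $\pi^{(l+j)}\le3(1-b)^j\pi^{(l)}$. In particular, the condition is met within a number of draws bounded in terms of the state.

Sum $\Pi/\pi_i$ over the states from which these draws are made. The initial state contributes at most $1/\vartheta$. Summing a geometric series backwards from the last state, the others contribute at most $3/(b\vartheta)$. Each draw has conditional probability $(1+\Pi/\pi_i)^{-1}$, so the product of the inverse probabilities is at most $\exp((1+3/b)/\vartheta)$. This product, multiplied by the indicator that the run is completed, has mean one. The claim follows. □

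**Lemma 7.** *From every initial state, the expected total number of switches of the reduced process is at most $C$.*

**Proof.** Let $\omega=(1-\theta)/2$. Call a state *dead* if $\pi_1\pi_2=0$. From a dead state, one of the indices $1,2$ is never drawn again. For a state that is not dead, we say that:

- it is *balanced* if $\omega\le\pi_1/\pi_2\le1/\omega$ and $\max\{r_1,r_2\}\ge\omega\min\{\pi_1,\pi_2\}$;
- *$1$ leads* if $\pi_1>\pi_2/\omega$ and $r_1\ge\omega\pi_1$, and symmetrically for $2$.

Lemma 5 gives two facts, which also hold with $1$ and $2$ exchanged.

**(F1)** Just after a draw of $1$ that stores a positive value, $r_1\ge2\omega\pi_1$. If then $\pi_1\ge\omega\pi_2>0$, the state is balanced or $1$ leads.

**(F2)** If $1$ leads, it still leads after a draw of $3$. After a draw of $1$, it still leads or the state is balanced.

When $\pi_1+\pi_2>0$, every run of $3$ ends almost surely, and the next index is $i\in\{1,2\}$ with probability $\pi_i/(\pi_1+\pi_2)$.

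We show that, from every state, the process has at most seven switches with probability at least $c$. We may assume that the state is not dead. Each of the following steps succeeds with conditional probability at least $c$, and we go directly to Step 4 once the state is balanced.

*Step 1: reaching a state that is dead, is balanced, or has a leader.* Suppose $\pi_1\ge\pi_2$. With probability at least $1/2$, the next draw from $\{1,2\}$ is $1$. By (F1) we are done, unless now $0<\pi_1<\omega\pi_2$. In that case the next draw from $\{1,2\}$ is $2$ with probability at least $1/2$. Again we are done, unless now $0<\pi_2<\omega\pi_1$. But this last draw lowered $r_1$ by at most $\pi_2$. Hence $r_1\ge2\omega\pi_1-\pi_2>\omega\pi_1$, and $1$ leads.

By symmetry, assume in Steps 2 and 3 that the leader is $1$.

*Step 2: reaching $y\le0$ without drawing $2$.* Let $\hat x$ be the current value of $x$. While $2$ is not drawn and $1$ leads, $y$ does not increase, and $x\ge\hat x/2$ by the first inequality in (9). Repeat the following cycle, stopping as soon as $y\le0$ or the state is balanced.

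1. Require a run of $1$ until $\pi_1\le\pi_3$. By (F2), Lemma 6 applies with $\vartheta=1/2$.
2. Require a draw of $3$. This has probability at least $1/3$.
3. Require the next draw from $\{1,2\}$ to be $1$. This has probability at least $1/2$.

Just before the last draw we have $y>0$, so Lemma 5(ii) gives $r_1=\max\{r_1,r_2\}\ge b\phi\hat x/2$. That draw lowers $y$ by at least $b^2\phi\hat x/2$. Initially $y\le\phi\hat x$, so $\lceil2/b^2\rceil$ cycles suffice.

*Step 3: reaching a balanced state.* Let the process evolve freely until it is balanced or $2$ is drawn. Until then, $1$ leads and $y\le0$, so $r_2\ge r_1\ge\omega\pi_1$. Let $E$ be the event that $2$ is drawn first. Let $E_0\subseteq E$ be the event that, in addition, $\pi_3\le\pi_1+\pi_2$ just before this draw.

Cut the evolution into segments, each consisting of a run of $3$ and one further draw. Given the past, a segment ends with $2$ with probability $\pi_2/(\pi_1+\pi_2)$. By Lemma 6 with $\vartheta=1$, its run reaches $\pi_3\le\pi_1+\pi_2$ with probability at least $c$. The very next draw is then $2$ with probability at least $\pi_2/(2(\pi_1+\pi_2))$. Summing over the segments gives $\mathbb P(E_0)\ge c\,\mathbb P(E)$, and hence $\mathbb P(E_0\cup E^c)\ge c$.

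On $E^c$, either the state becomes balanced, or $2$ is never drawn again and we are done. On $E_0$, the draw stores $\pi_2\ge\omega\pi_1$, and $\pi_3\le2\pi_1$. By (F1), the state is balanced or $2$ leads. In the latter case, require a run of $2$ until the state is balanced. By (F2), Lemma 6 applies with $\vartheta=1/3$.

*Step 4: passing from a balanced state to a dead one.* Fix $U=\max\{\pi_1,\pi_2\}$ at its current value. Require a run of $3$ until $\pi_3\le U$, using Lemma 6 with $\vartheta=1/2$. By symmetry, assume that now $r_1\le r_2=:\hat r$. Since the state was balanced, $\hat r\ge\omega^2U$ and $\pi_1,\pi_2\ge\omega U$.

Next, require a run of $1$ until both $r_1\le b\hat r/6$ and $\pi_1\le U$. Before each draw of this run, either $r_1>b\hat r/6$, or the previous draw stored a value above $U$, in which case $r_1\ge2\omega U$ by (F1). Hence $\pi_1\ge b\omega^2U/6$ throughout the run and at its end, and Lemma 6 applies with $\vartheta=b\omega^2/12$. During a nonempty run, $r_1$ stays positive and $r_2-qr_1$ is constant. So at the end $r_2\ge(1-q)\hat r\ge\hat r/3$, and therefore $r_1\le br_2/2$.

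Now require a draw of $2$, which has probability at least $\omega/3$. It lowers $r_1$ by at least $3br_2/5$, so $r_1$ becomes negative. Require a run of $2$ until $\pi_2\le U$, using Lemma 6 with $\vartheta=1/2$; this keeps $r_1$ negative. Finally require a draw of $1$, which has probability at least $b\omega^2/18$. It stores $\pi_1=0$, and the state is dead.

On the event just described, the whole sequence of $1$s and $2$s consists of at most eight constant blocks: two from Step 1, two from Steps 2–3, three from Step 4, and one afterwards. It therefore has at most seven switches. Restarting the argument after every ninth switch shows that $9j$ switches occur with probability at most $(1-c)^j$. □

**Proof of Theorem 3.** Realize (2) by independent coins: iteration $k$ uses a uniform index with probability $1-\alpha_k$, and the table otherwise. Call an iteration an *interruption* if it uses a uniform index that belongs to $\{1,2,3\}$. The number $J_k$ of interruptions among the first $k$ iterations has mean at most $3(1-\underline\alpha)k/n$.

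Condition on all the coins and all the uniform indices. Draws of indices above $3$ change neither $w$ nor $\pi_1,\pi_2,\pi_3$. A table draw that falls in $\{1,2,3\}$ has probabilities proportional to these three entries. Thus, between interruptions, the draws from $\{1,2,3\}$ form an initial part of a reduced process.

There are $J_k+1$ such parts, and each interruption accounts for at most two further switches. By Lemma 7, the number $S_k$ of switches in the first $k$ iterations satisfies

$$\mathbb ES_k\le C(1+\mathbb EJ_k)\le C\Big(1+\frac{(1-\underline\alpha)k}n\Big).$$

By (9) and Jensen's inequality,

$$\mathbb E\|w_k\|\ge\mathbb Ex_k\ge\exp\big(-3\phi^2(1+\mathbb ES_k)\big).$$

The theorem follows from $\phi^2\le C/\kappa$ and $\|w_0\|\le1+\phi^2$. □

For a constant weight $\alpha<1$, Theorem 3 matches Theorem 1(b) in $n$, $\kappa$ and $1-\alpha$ simultaneously. For the schedule used in [1], with $\underline\alpha=0.3$ and $\bar\alpha=0.8$, the worst-case complexity is $\Theta(n\kappa\log(1/\varepsilon))$. With the same schedule and on the same problem, exact norms need only $O(\kappa^{4/3}\log(1/\varepsilon))$ iterations, so the cost of storing them is unbounded as $n$ grows.

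## 5. Conclusions

Under interpolation, and for Armijo constants above $1/2$, we have determined how much gradient-norm sampling can improve the worst-case linear rate of single-index SGD with a line-search. Exact norms remove the dependence on $n$ and $L_{\max}$, at the sharp price of the exponent $4/3$. Stored norms give no worst-case improvement over uniform sampling. Free mini-batches of fixed size $m$ from the variance-optimal distribution raise the exponent to $2-2/(m+2)$.

Several cases remain open. Our constants depend on $m$, and the mini-batch lower bound requires a small uniform weight, so the sharp rates for growing batches and for batches drawn from a table are not determined here. The example in Theorem 3 uses components that vanish on half-spaces, as squared hinge losses do. We do not know whether stored norms admit a better worst-case rate for least squares.
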